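# A Short Proof of Submodularity in Budgeted Experiment Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the choice of $k$ non-adaptive, single-variable experiments for learning a causal graph. Ghassami, Salehkaleybar, Kiyavash and Bareinboim proved that the average number of edges oriented by such experiments is a monotone submodular function of the set of targets, so that greedy selection is a $(1-\frac1e)$-approximation. We give a short proof of their theorem. To each edge we attach the smallest vertex set that contains its endpoints and whose members have the same parents outside the set. We show that an unresolved edge gets oriented exactly when this set contains a target, and submodularity follows at once. The only outside result needed is that Markov equivalence is determined by the skeleton and the v-structures. The same argument covers larger experiments and arbitrary background knowledge of edge directions.

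## 1. Introduction

Observational data determine a causal directed acyclic graph (DAG), in general, only up to Markov equivalence. An intervention on a variable reveals the directions of the edges at that variable, and the four rules of Meek (1995) then orient further edges. Ghassami et al. (2018) asked which $k$ variables should be chosen to orient the most edges on average. Their main theorem states that this objective is monotone and submodular.

Their proof rests on a *union property*: two sets of interventions together orient no edge that neither orients alone. They check this for each Meek rule in turn. The second rule requires a *triangle property*, which excludes a triangle with exactly one oriented edge. This is the hard step, and it takes ten configurations and an induction over growing cliques.

Later proofs keep this plan. The extended version of the paper again argues rule by rule (Ghassami et al., 2019). Sussex et al. (2021) allow experiments on several variables. They exclude the triangle by tracing how its oriented edge was learned, and refer to Meek (1995) for some of the cases. The shortest proof we know is that of Choo & Shiragur (2023, Appendix C), who also repair minor errors in the original. They check the rules in turn and settle the second one by a separate lemma. The triangle property can also be deduced from two substantial theorems: the Meek rules are complete (Meek, 1995), and interventional essential graphs are chain graphs (Hauser & Bühlmann, 2012).

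**Contributions.** We dispense with both the triangle property and the rule-by-rule check of the union.

- We describe explicitly the set of vertices at which an intervention orients a given edge. The description exhibits the objective as a coverage function.
- We derive the description from two lemmas, each proved in a few lines. We use no induction on Meek derivations, no chordality, no chain graph theory and no completeness theorem.
- We show that the argument also works under background knowledge, where the triangle property is false.

Both lemmas have precedents. Lemma 1 is the "restrictive property" of Guo & Perković (2022, Lemma 3 and Corollary 4), which we prove again here. Lemma 2 extends two familiar operations: reversing a covered edge (Chickering, 1995) and reorienting a chain component (Andersson et al., 1997; He & Geng, 2008). The coverage form of the objective was noted by Sussex et al. (2021). For DAGs without v-structures, Choo & Shiragur (2023) describe the vertices that orient an edge in a different way, through the Hasse diagram. The step we believe to be new is to apply the two lemmas to the *smallest* set with common outside parents that contains the edge.

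## 2. Problem Description

All graphs are on a finite vertex set $V$. We call a directed edge $a\to b$ an *arrow*, and write $a-b$ for an undirected edge. A *v-structure* is a pair of arrows $x\to y\leftarrow z$ with $x$ and $z$ distinct and nonadjacent. Two DAGs are Markov equivalent if and only if they have the same skeleton and the same v-structures (Verma & Pearl, 1990). We fix a Markov equivalence class $\mathcal G$.

**Definition 1.** The *essential graph* of $\mathcal G$ is the common skeleton, with an edge directed when all members of $\mathcal G$ give it the same direction. We write $A_0$ for its set of arrows and $E_0$ for its set of undirected edges.

Suppose that $G\in\mathcal G$ is the true DAG and that we intervene separately on each vertex of $\mathcal I\subseteq V$. This reveals the set $A_G^{(\mathcal I)}$ of arrows of $G$ with an endpoint in $\mathcal I$. Starting from the skeleton with the *initial arrows* $A_0\cup A_G^{(\mathcal I)}$, we apply the Meek rules, in any order, until none applies. The rules replace $a-b$ by $a\to b$ in the following situations.

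1. $c\to a$ for some $c$ not adjacent to $b$.
2. $a\to c\to b$ for some $c$.
3. $a-c\to b$ and $a-d\to b$ for some distinct nonadjacent $c,d$.
4. $d\to c\to b$ for some neighbors $c,d$ of $a$, with $d$ not adjacent to $b$.

Let $M(\mathcal I,G)$ be the resulting mixed graph.

The rules are *sound*: every member of $\mathcal G$ that contains the initial arrows contains all arrows of $M(\mathcal I,G)$ (Meek, 1995). Indeed, the opposite direction $b\to a$ would close a directed cycle in Rule 2. In Rules 1, 3 and 4 it would force the v-structure $c\to a\leftarrow b$, $c\to a\leftarrow d$ or $d\to a\leftarrow b$, respectively. Each of these uses a currently undirected edge, whereas the arrows of every v-structure lie in $A_0$.

Let $R(\mathcal I,G)$ be the set of edges of $E_0$ that are directed in $M(\mathcal I,G)$. The objective of Ghassami et al. (2018) is

$$
\mathcal D(\mathcal I)=\frac1{|\mathcal G|}\sum_{G\in\mathcal G}|R(\mathcal I,G)|, \tag{1}
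$$

and the design problem is to maximize it subject to $|\mathcal I|=k$.

## 3. Proposed Approach

We first recall the two properties to be proved.

**Definition 2.** For $f:2^V\to\mathbb R$, the *marginal gain* of $v$ at $\mathcal I$ is $f(\mathcal I\cup\{v\})-f(\mathcal I)$. The function is *monotone* if all marginal gains are nonnegative. It is *submodular* if, whenever $\mathcal I_1\subseteq\mathcal I_2$ and $v\notin\mathcal I_2$, the marginal gain of $v$ at $\mathcal I_1$ is at least its marginal gain at $\mathcal I_2$.

Our proof uses one further notion, a one-sided version of the usual module of a graph.

**Definition 3.** A set $S\subseteq V$ is a *parent module* of a DAG $G$ if every vertex outside $S$ is a parent, in $G$, of all vertices of $S$ or of none.

The set $V$ is a parent module. So is any intersection of parent modules, since a vertex outside the intersection lies outside one of them. Hence each edge $e$ has a smallest parent module of $G$ containing both its endpoints. We denote it by $S_G(e)$.

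For example, in the DAG $a\to b\to c$ we have $S_G(ab)=\{a,b\}$ and $S_G(bc)=\{a,b,c\}$. In a complete DAG with order $v_1,\dots,v_n$, we have $S_G(v_iv_j)=\{v_i,\dots,v_j\}$ for $i<j$.

The first lemma says that unresolved edges form parent modules.

**Lemma 1.** *Delete all arrows from $M(\mathcal I,G)$. The vertex set of each connected component of the remaining undirected graph is a parent module of $G$.*

The proof is in Appendix A.

The second says that the inside of a parent module can be exchanged without leaving the class.

**Lemma 2.** *Let $G,G'\in\mathcal G$, and let $S$ be a parent module of $G$. Orient the edges with both endpoints in $S$ as in $G'$, and all other edges as in $G$. The resulting graph $G''$ belongs to $\mathcal G$.*

The proof is in Appendix B.

**Theorem 1.** *For all $G\in\mathcal G$, $e\in E_0$ and $\mathcal I\subseteq V$,*

$$
e\in R(\mathcal I,G)\iff \mathcal I\cap S_G(e)\neq\emptyset. \tag{2}
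$$

*Consequently, the function $\mathcal D$ in (1) is monotone and submodular, and $\mathcal D(\emptyset)=0$.*

*Proof.* Write $M=M(\mathcal I,G)$ and $S=S_G(e)$.

Suppose that $e$ is undirected in $M$, and let $K$ be the vertex set of its undirected component. By Lemma 1 and the minimality of $S$, we have $S\subseteq K$. Every vertex of $K$ lies on an undirected edge of $M$, and no vertex of $\mathcal I$ does. Hence $\mathcal I\cap S=\emptyset$.

Conversely, suppose that $\mathcal I\cap S=\emptyset$. Since $e\in E_0$, some $G'\in\mathcal G$ disagrees with $G$ on $e$. Lemma 2 gives $G''\in\mathcal G$ that disagrees with $G$ on $e$ and agrees with $G$ on every edge that has an endpoint outside $S$. Thus both $G$ and $G''$ contain $A_0\cup A_G^{(\mathcal I)}$. By soundness, both contain every arrow of $M$, so $e$ is undirected in $M$. This proves (2).

By (2), $|\mathcal G|\cdot\mathcal D(\mathcal I)$ counts the pairs $(G,e)\in\mathcal G\times E_0$ for which $S_G(e)$ meets $\mathcal I$. Therefore $\mathcal D(\emptyset)=0$, and

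$$
\mathcal D(\mathcal I\cup\{v\})-\mathcal D(\mathcal I)
=\frac{\bigl|\{(G,e)\in\mathcal G\times E_0:\ v\in S_G(e),\ \mathcal I\cap S_G(e)=\emptyset\}\bigr|}{|\mathcal G|}.
$$

This quantity is nonnegative and cannot increase when $\mathcal I$ grows. ∎

For a monotone submodular $f$ with $f(\emptyset)=0$, starting from $\emptyset$ and adding an element of largest marginal gain $k$ times gives a set of value at least $(1-\frac1e)\max_{|\mathcal I|=k}f(\mathcal I)$ (Nemhauser et al., 1978). Theorem 1 therefore gives the greedy guarantee of Ghassami et al. (2018). Their union property,

$$
R(\mathcal I_1\cup\mathcal I_2,G)=R(\mathcal I_1,G)\cup R(\mathcal I_2,G),
$$

is immediate from (2).

The proof also shows that each edge left undirected is reversed in some member of $\mathcal G$ containing $A_G^{(\mathcal I)}$. So Theorem 1 is unchanged if $R(\mathcal I,G)$ is defined without the Meek rules, as the set of edges of $E_0$ on which all such members agree.

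## 4. Larger Experiments and Background Knowledge

This section is not needed for Theorem 1. It shows that the same proof applies in a wider setting.

Let $B$ be a set of arrows known in advance, and let $\mathcal G_B\neq\emptyset$ be the set of members of $\mathcal G$ that contain $B$. Let $A_B$ be the set of arrows common to these members, and let $E_B$ be the set of remaining edges. An experiment is now a set $T\subseteq V$, and it reveals the directions of the edges with exactly one endpoint in $T$. We say that $T$ *splits* $S$ if $S\cap T$ and $S\setminus T$ are both nonempty.

**Theorem 2.** *Let $G\in\mathcal G_B$, and let $\mathcal E$ be a family of experiments. Apply the Meek rules exhaustively, starting from $A_B$ and the arrows of $G$ revealed by $\mathcal E$. An edge $e\in E_B$ ends up directed if and only if some $T\in\mathcal E$ splits $S_G(e)$. Consequently, under any distribution on $\mathcal G_B$, the expected number of edges of $E_B$ that end up directed is a monotone submodular function of $\mathcal E$.*

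*Proof.* Soundness still holds because $A_0\subseteq A_B$. Lemma 1 still holds because its proof uses only soundness and the fact that Rules 1 and 2 no longer apply.

Suppose that $e$ stays undirected, and let $K$ be the vertex set of its undirected component. No undirected edge has exactly one endpoint in any $T\in\mathcal E$. By connectivity no $T$ splits $K$, and hence none splits $S_G(e)\subseteq K$.

Conversely, suppose that no $T\in\mathcal E$ splits $S_G(e)$. Then no revealed edge has both endpoints in $S_G(e)$. Choose $G'\in\mathcal G_B$ that disagrees with $G$ on $e$, and apply Lemma 2 to $S_G(e)$. The graph $G''$ contains the revealed arrows. It also contains $A_B$, because both $G$ and $G'$ do. Since $G''$ and $G$ disagree on $e$, soundness shows that $e$ stays undirected.

Finally, the marginal gain of $T$ at $\mathcal E$ is the expected number of $e\in E_B$ for which $S_G(e)$ is split by $T$ and by no member of $\mathcal E$. This is nonnegative and cannot increase when $\mathcal E$ grows. ∎

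For $B=\emptyset$, this recovers the submodularity result of Sussex et al. (2021, Lemma 1) and the union property of Choo & Shiragur (2023, Lemma 4). For general $B$ the triangle property fails. If the skeleton is a triangle, $B$ is a single arrow and $\mathcal E=\emptyset$, then the other two edges remain undirected.

## 5. Conclusion

We gave a short proof that the objective of budgeted experiment design is monotone and submodular. An edge left undirected by observational data is oriented by single-variable interventions exactly when a target lies in the smallest parent module containing the edge. That module does not depend on the targets, so the objective is a coverage function. The same modules determine the outcome of larger experiments, with or without background knowledge.

## Appendices

### A. Proof of Lemma 1

Write $M=M(\mathcal I,G)$, let $K$ be the vertex set of a component, and let $z\notin K$. Every edge between $z$ and $K$ is directed in $M$, and by soundness it is directed as in $G$. Since $K$ is connected by undirected edges, it suffices to show that $z\to x-y$ in $M$, with $x,y\in K$, implies $z\to y$.

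If $z$ and $y$ were nonadjacent, Rule 1 would orient $x-y$. If $y\to z$, Rule 2 would orient it. Hence $z\to y$. ∎

### B. Proof of Lemma 2

The skeleton is unchanged, so we check acyclicity and v-structures.

*Acyclicity.* A directed cycle of $G''$ must meet $S$, since $G$ is acyclic, and must leave $S$, since $G'$ is acyclic. It therefore contains a segment $x\to z_1\to\dots\to z_m\to y$ with $m\ge1$, with $x,y\in S$ (possibly equal), and with every $z_i\notin S$. These arrows belong to $G$. Since $S$ is a parent module, $G$ also contains $z_m\to x$. This closes a directed cycle in $G$, a contradiction.

*V-structures.* Let $x$ and $z$ be distinct nonadjacent neighbors of $y$. If both edges $xy$ and $zy$ lie inside $S$, they are oriented as in $G'$. If neither does, they are oriented as in $G$. In both cases they form a v-structure in $G''$ exactly when they do in $G$, because $G$ and $G'$ have the same v-structures. Otherwise we may assume that $x,y\in S$ and $z\notin S$. In $G$, the vertex $z$ is not a parent of $x$, so it is not a parent of $y$. Then $y\to z$ in both $G$ and $G''$, and the two edges form a v-structure in neither. ∎
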